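# Minimax Relative Error Regression for LTRC Data under Informative Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonparametric relative error regression for left truncated and right censored (LTRC) lifetimes when censoring occurs after entry and may depend on the lifetime in an unknown way. The lifetime is bounded away from zero and restricted to a horizon $\tau$. The entry time is independent of it given $d$ covariates, and has a density bounded above and below on $[0,\tau]$. Censoring is constrained only through the probability that a subject both drops out and fails within time $u$ of entry.

Suppose that this probability is $O(u^{1+\gamma})$, that the regression function is $s$-Hölder, and that the entry density is $\beta$-Hölder in the covariates, with $s\le\beta<\infty$. Under standard positivity conditions, we prove that the minimax uniform rate is

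$$(\log n/n)^{1/(2+\max\{d/s,\;1/\gamma+d/\beta\})}.$$

Informative censoring therefore leaves the complete-data rate intact exactly when $1/\gamma+d/\beta\le d/s$. The rate is attained, without knowledge of $\gamma$, by an explicit estimator built on a matrix product-limit recursion. We also treat covariate-free entry, rough entry densities with a smooth hazard, and arbitrary bounds on early dropout. For $\beta\ge s$, undersmoothing gives asymptotic normality and confidence intervals.

*Keywords:* informative censoring, left truncation, minimax rate, product-limit estimator, relative error, uniform consistency.

## 1. Introduction

A lifetime $Y$ is left truncated and right censored when the subject is sampled only if it survives to an entry time $T$, and is then followed until a censoring time $W$. Given covariates $X\in\mathbb R^d$, the predictor with smallest mean squared relative error is $\mathbb E[Y^{-1}|X]/\mathbb E[Y^{-2}|X]$ (Park and Stefanski 1998). Kernel estimators of this ratio were studied by Jones et al. (2008) for complete data, by Altendji et al. (2018) under truncation, and by Khardani and Slaoui (2019) under censoring. Adjoudj, Bey, Guessoum, and Tatachak (2025) treated LTRC data with product-limit weights. For twice differentiable functions, their uniform bound gives $(\log n/n)^{2/(4+d)}$, the complete-data rate of Stone (1982). They take $T$, $W$ and $(X,Y)$ to be mutually independent.

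Independent censoring is often doubtful, since patients leave a study and machines are retired for reasons related to their remaining life. Recent methods for LTRC data allow entry and censoring to depend on recorded covariates (Wang, Ying, and Xu 2024; Morenz, Wolock, and Carone 2024), but still require censoring to be conditionally independent of the lifetime.

Without such an assumption, right censored data do not identify the lifetime law (Tsiatis 1975) and yield only bounds (Peterson 1976). Identification has been recovered through a known copula (Zheng and Klein 1995), parametric models (Czado and Van Keilegom 2023), or structural restrictions on covariate effects (Heckman and Honoré 1989). Under an exclusion restriction, Shih, Lo, and Wilke (2026) identify ratios of covariate effects, though not the regression function.

In this paper we determine how accurately the regression function of a restricted lifetime can be estimated from LTRC data when censoring is informative. We keep conditionally independent entry, and we require entry times to be spread over the ages of interest. Subjects who have just entered have had little time to drop out, so their failure rate reveals the hazard. This observation is elementary, and we claim no priority for it. Used directly, it discards almost all the follow-up and loses a power of $n$.

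Our main finding is that this loss can often be avoided entirely. For instance, suppose that entry is independent of the covariates and that $(W,Y)$ has a bounded conditional joint density, with otherwise arbitrary dependence. Then the rate $(\log n/n)^{2/(4+d)}$ remains attainable for every $d\ge2$. For $d=1$ it is unattainable, and the best exponent is $1/3$. The method reads the local covariate effect from the covariates of those who are alive at entry. Failures are needed only to calibrate weights, and this can be done on a much larger neighbourhood.

Several ingredients have precedents. New entrants play the role of the refreshment samples of Hirano et al. (2001). The information carried by entry times and baseline covariates was exploited in semiparametric models by Chan (2013) and Huang and Qin (2013). Our synthetic responses use summation by parts, as do those of Leurgans (1987), and our weights are a sequential form of calibration (Deville and Särndal 1992). Adaptation follows Lepski (1990), and one of the lower bounds follows the idea of Brown and Low (1996).

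Section 2 describes the model and Section 3 the estimator. The assumptions and results are in Section 4, and Section 5 applies them to particular censoring schemes. All proofs are in Section 6.

## 2. Model and notations

Under the population law $\mathbb P$, let $X\in[0,1]^d$ have density $v$, and write $S(t|x)=\mathbb P(Y>t\mid X=x)$. The entry time $T$ takes values in $[0,\infty]$, where $T=\infty$ means that the subject is never recruited.

A subject is sampled when $T<Y$, an event of probability $\mu$. A sampled subject has a censoring time $W\in(T,\infty]$. We observe $n$ independent copies of

$$(X,T,Z,\delta),\qquad Z=Y\wedge W,\qquad \delta=\mathbb 1\{Y\le W\},$$

under $\mathbf P=\mathbb P(\cdot\mid T<Y)$. The corresponding expectations are $\mathbb E$ and $\mathbf E$.

Fix $0<a<\tau$, where $a$ is a lower bound for the lifetimes. The target is the relative error regression function of $Y\wedge\tau$,

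$$r(x)=\frac{\bar r_1(x)}{\bar r_2(x)},\qquad \bar r_k(x)=\mathbb E[(Y\wedge\tau)^{-k}\mid X=x],\quad k=1,2.$$

**Remark 1.** The horizon plays the same role as in the restricted mean survival time. It changes the $k$-th inverse moment by at most $S(\tau|x)\tau^{-k}$.

Let $\ell(t|x)$ be the conditional density of $T$ on $[0,\tau]$. Choose an integer $J$ such that $\varepsilon=(\tau-a)/J\le a/2$, and put

$$t_j=a+j\varepsilon\quad(0\le j\le J),\qquad I_j=(t_j-\varepsilon,t_j]\quad(0\le j<J),\qquad I_*=[0,a/2].$$

These intervals are disjoint. Let $\pi_j(x)$ and $\pi_*(x)$ be the integrals of $\ell(\cdot|x)$ over $I_j$ and $I_*$, and set

$$w_j=\pi_*/\pi_j,\qquad f=\pi_*v/\mu.$$

Suppose that $T$ and $Y$ are independent given $X$. If a bounded function $\phi(x,y)$ vanishes for $y\le t_j$, then

$$\mathbf E[\phi(X,Y)\mathbb 1\{T\in I_j\}]=\frac1\mu\int\mathbb E[\phi(x,Y)\mid X=x]\,\pi_j(x)v(x)\,dx, \tag{1}$$

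because $T\le t_j<Y$ implies that the subject is sampled.

Define the increments

$$\Delta_{jk}(y)=(y\wedge t_{j+1})^{-k}-(y\wedge t_j)^{-k}.$$

They vanish for $y\le t_j$ and are uniformly of order $\varepsilon$. For $y>a$ they sum over $j$ to $(y\wedge\tau)^{-k}-a^{-k}$. Hence, by (1), the synthetic response

$$U_k(w,Y)=a^{-k}\mathbb 1\{T\in I_*\}+\sum_{j<J}\mathbb 1\{T\in I_j\}\,w_j(X)\,\Delta_{jk}(Y) \tag{2}$$

satisfies, for every bounded $\varphi$,

$$\mathbf E[\varphi(X)U_k(w,Y)]=\int\varphi\,\bar r_k\,f. \tag{3}$$

Two features of (2) are essential. It uses at most $2\varepsilon$ units of follow-up for each subject. It also stays bounded as $\varepsilon\to0$, since a weight of order $1/\varepsilon$ multiplies an increment of order $\varepsilon$.

## 3. Definition of the estimator

Put $\tilde Y=Z$ if $\delta=1$ and $\tilde Y=\infty$ if $\delta=0$. Thus censored subjects are counted as survivors, and $\tilde Y\ge Y$.

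Take two dyadic bandwidths $h\le g\le1$ and the corresponding nested partitions of $[0,1]^d$ into cubes. The *monomials of a cube* with lower corner $z$ and side $g$ are the monomials in $(x-z)/g$, set to zero outside the cube. The inverse of a singular matrix is taken to be zero.

**The weights.** For a cube of side $g$, let $p$ be the vector of its monomials of degree at most $m'$. Set

$$\hat A_j=\frac1{n\varepsilon g^d}\sum_{i=1}^n p(X_i)p(X_i)^\top\,\mathbb 1\{T_i\in I_j,\ \tilde Y_i>t_j\},$$

$$\hat D_j=\frac1{n\varepsilon g^d}\sum_{i=1}^n p(X_i)p(X_i)^\top\,\mathbb 1\{T_i\in I_j,\ t_j<\tilde Y_i\le t_{j+1}\},$$

$$\hat b_0=\frac1{ng^d}\sum_{i=1}^n p(X_i)\,\mathbb 1\{T_i\in I_*\}.$$

On this cube, the weights are given by the matrix product-limit recursion

$$\hat b_{j+1}=(\mathrm{Id}-\hat D_j\hat A_j^{-1})\hat b_j,\qquad \hat\theta_j=\hat A_j^{-1}\hat b_j,\qquad \hat w_j=\varepsilon^{-1}p^\top\hat\theta_j. \tag{4}$$

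When all the $\hat A_j$ are invertible, (4) is equivalent to

$$\hat A_j\hat\theta_j+\sum_{j'<j}\hat D_{j'}\hat\theta_{j'}=\hat b_0,\qquad 0\le j<J. \tag{5}$$

In words, the weighted survivors and the weighted earlier failures together reproduce the covariate moments of the subjects who entered before any failure was possible.

**The regression.** Let $\hat U_{ik}$ be the value of $U_k(\hat w,\tilde Y)$ for subject $i$. Let $q$ be the vector of monomials of degree at most $m$ of the cube of side $h$ containing $x$. Define

$$\hat\Gamma=\frac1{nh^d}\sum_{i=1}^n\hat U_{i2}\,q(X_i)q(X_i)^\top,\qquad
\hat r(x)=q(x)^\top\hat\Gamma^{-1}\frac1{nh^d}\sum_{i=1}^n\hat U_{i1}\,q(X_i), \tag{6}$$

and clip $\hat r(x)$ to $[a/2,2\tau]$.

**Remark 2.** For $m'=0$, (4) is a life table in which each death rate is computed from the newest entrants only. For $m=0$, (6) is a ratio of two local sums, like the estimator of Adjoudj et al. (2025).

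## 4. Main results

Let $\mathcal H(s,M)$ be the Hölder ball on $[0,1]^d$. Its members have partial derivatives up to order $\lceil s\rceil-1$ bounded by $M$, and those of top order are $(s-\lceil s\rceil+1)$-Hölder with constant $M$.

Fix $s>0$, $\beta\in[0,\infty]$ and $M>1$, and put $\bar\beta=\max(s,\beta)$. Let $\omega:(0,\infty)\to[0,\infty]$ be nondecreasing. Unless stated otherwise, the positive constants $c,C$ and the meaning of "large $n$" depend only on $(a,\tau,d,s,\beta,M)$. In particular they do not depend on $\omega$, which may vary with $n$.

### 4.1. Assumptions

**(A1)**

- (i) $T$ and $Y$ are independent given $X$.
- (ii) $v(x)$ and $\ell(t|x)$ lie in $[1/M,M]$ for all $x$ and all $t\in[0,\tau]$.
- (iii) $S(a|x)=1$ and $S(\tau|x)\ge1/M$ for all $x$.

**(A2)**

- (i) $r\in\mathcal H(s,M)$.
- (ii) $\ell(t|\cdot)\in\mathcal H(\beta,M)$ for all $t\le\tau$. For $\beta=0$ this condition is void. For $\beta=\infty$ it means that $\ell$ does not depend on $x$.
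- (iii) If $\beta<s$, then $Y$ has a conditional hazard rate on $(a,\tau]$, with $\lambda(t|\cdot)\in\mathcal H(s,M)$ for all $t$.

**(A3)** For all $x$ and all $u>0$,

$$\mathbb P(T<W<Y\le T+u,\ Y<\tau\mid X=x)\le u\,\omega(u).$$

We write $\mathcal P(\omega)$ for the set of laws satisfying (A1)–(A3).

### Comments on the assumptions

Assumption (A3) is the only restriction on censoring after entry. It holds with $\omega(u)=Bu$ whenever $(W,Y)$ has a conditional density bounded by $B$, given $(X,T)$ and selection.

The scheme of Adjoudj et al. (2025) also excludes subjects censored before entry. It is recovered by setting $T=\infty$ for those subjects, and corresponds to $\beta=\infty$. Unlike those authors, we need entry times throughout $[0,\tau]$.

No smoothness is required of $v$, or of $\ell$ in $t$. When $\beta\ge s$, the only smoothness required of the conditional lifetime law is that of $r$.

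### 4.2. Uniform rates

Take $m=\lceil s\rceil-1$. The remaining choices depend on $\beta$:

- If $\beta<s$, take $m'=3m$ and $h=g$.
- If $s\le\beta<\infty$, take $m'=\lceil\beta\rceil-1$.
- If $\beta=\infty$, take $m'=0$ and $g=1$, and read $g^{\bar\beta}$ as $0$.

**Proposition 1.** *Under (A1)–(A3), for large $n$ and any such $(\varepsilon,g,h)$, with probability at least $1-n^{-3}$,*

$$\|\hat r-r\|_\infty\le C\left\{\omega(2\varepsilon)+g^{\bar\beta}+\sqrt{\frac{\log n}{n\varepsilon g^d}}+h^s+\sqrt{\frac{\log n}{nh^d}}\right\}. \tag{7}$$

The last term does not involve $\varepsilon$. Short follow-up is paid for only at the coarser scale $g$.

Put $\alpha=\bar\beta/(2\bar\beta+d)$, with $\alpha=1/2$ if $\beta=\infty$, and define

$$V_n(u)=\Big(\frac{\log n}{nu}\Big)^{\alpha},\qquad
\rho_n(\omega)=1\wedge\left[\Big(\frac{\log n}{n}\Big)^{\frac s{2s+d}}+\inf_{u>0}\{\omega(u)+V_n(u)\}\right].$$

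Thus $\rho_n(0)$ is the complete-data rate.

We now choose the tuning parameters without using $\omega$. Given $\varepsilon$, let $g$ be the largest dyadic number not exceeding $1\wedge(\log n/(n\varepsilon))^{1/(2\bar\beta+d)}$. If $\beta\ge s$, let $h$ be the largest dyadic number not exceeding $g\wedge(\log n/n)^{1/(2s+d)}$. Call the resulting estimator $\hat r_\varepsilon$.

Let $\mathcal G=\{(\tau-a)2^{-i}:i\ge0\}\cap[1/n,a/2]$. Let $\hat\varepsilon$ be the largest $\varepsilon\in\mathcal G$ such that

$$\|\hat r_\varepsilon-\hat r_{\varepsilon'}\|_\infty\le4C_1\{V_n(\varepsilon')+\rho_n(0)\}\quad\text{for all }\varepsilon'\in\mathcal G\text{ with }\varepsilon'\le\varepsilon, \tag{8}$$

where $C_1=C_1(a,\tau,d,s,\beta,M)$ is the constant in (14) below. Set $r_n=\hat r_{\hat\varepsilon}$.

For an estimator $\tilde r$, write $\mathcal R_n(\tilde r,\omega)=\sup_{\mathcal P(\omega)}\mathbf E\|\tilde r-r\|_\infty$.

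**Theorem 1.** *For large $n$, every $\omega$ and every law in $\mathcal P(\omega)$,*

$$\mathbf P\big(\|r_n-r\|_\infty>C\rho_n(\omega)\big)\le n^{-2}.$$

*Hence $\mathcal R_n(r_n,\omega)\le C\rho_n(\omega)$. For a fixed law in $\mathcal P(\omega)$, $\|r_n-r\|_\infty=O(\rho_n(\omega))$ almost surely, and this tends to zero if $\omega(0+)=0$.*

**Theorem 2.** *Let $M\ge M_0(a,\tau,d,s,\beta)$. For large $n$, every $\omega$ and every estimator $\tilde r$, the following hold.*

*(i)* $\ \mathcal R_n(\tilde r,\omega)\ge c\max\{\rho_n(0),\ \rho_n(\omega)/\sqrt{\log n},\ 1\wedge\omega(0+)\}$.

*(ii) Fix $c_0>0$, and let the constants depend also on $c_0$. Then $\mathcal R_n(\tilde r,\omega)\ge c\,\rho_n(\omega)$ in each of the following cases:*

- *(a) $\beta<\infty$ and $\rho_n(\omega)\le n^{-c_0}$;*
- *(b) $\mathcal R_n(\tilde r,0)\le n^{-c_0}\rho_n(\omega)$.*

**Corollary 1.** *Let $M\ge M_0$ and $\omega(u)=Bu^\gamma$, with $B,\gamma>0$ fixed. Then*

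$$\rho_n(\omega)\asymp\Big(\frac{\log n}n\Big)^{1/(2+\max\{d/s,\ 1/\gamma+d/\bar\beta\})}. \tag{9}$$

*The complete-data rate is attainable over $\mathcal P(\omega)$ if and only if*

$$\frac1\gamma+\frac d{\bar\beta}\le\frac ds. \tag{10}$$

*If $\beta<\infty$, or if (10) holds, then (9) is the minimax rate. In the remaining case, it is minimax up to a factor $\sqrt{\log n}$, and it is the exact best rate among estimators that attain $\rho_n(0)$ over $\mathcal P(0)$.*

### 4.3. Asymptotic normality

Fix $x$. Put $\Gamma=h^{-d}\int qq^\top\bar r_2f$ and $\Xi=U_1(w,Y)-r(X)U_2(w,Y)$, and define

$$\sigma_n^2=h^{-d}\,\mathbf E\big[\{q(x)^\top\Gamma^{-1}q(X)\}^2\,\Xi^2\big],$$

$$\hat\sigma_n^2=\frac1{nh^d}\sum_{i=1}^n\{q(x)^\top\hat\Gamma^{-1}q(X_i)\}^2\{\hat U_{i1}-\hat r(X_i)\hat U_{i2}\}^2.$$

The variance $\sigma_n^2$ does not depend on the law of $W$.

**Theorem 3.** *Assume (A1)–(A3) with $\beta\ge s$. Let $(\varepsilon,g,h)$ be deterministic sequences such that $nh^d/\log n\to\infty$ and*

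$$\sqrt{nh^d}\left\{\omega(2\varepsilon)+g^{\beta}+\sqrt{\frac{\log n}{n\varepsilon g^d}}+h^s\right\}\to0. \tag{11}$$

*Then $c\le\sigma_n\le C$, $\hat\sigma_n/\sigma_n\to1$ in probability, and*

$$\sqrt{nh^d}\,\frac{\hat r(x)-r(x)}{\sigma_n}\xrightarrow{\mathscr D}\mathcal N(0,1).$$

**Corollary 2.** *Under the assumptions of Theorem 3, the interval $\hat r(x)\pm z\,\hat\sigma_n(nh^d)^{-1/2}$ covers $r(x)$ with probability tending to $2\Phi(z)-1$, where $z>0$ and $\Phi$ is the standard normal distribution function.*

**Remark 3.** Let $\omega(u)=Bu^\gamma$. Choose $\varepsilon$ with $\varepsilon^\gamma\asymp V_n(\varepsilon)$, $g$ as in Section 4.2, and $h$ with $nh^d\rho_n(\omega)^2\to0$ slowly. Then (11) holds, so the length of the interval exceeds (9) by an arbitrarily slowly growing factor.

## 5. Application to particular censoring schemes

### 5.1. A bounded joint density

Suppose that, given $(X,T)$ and selection, the law of $(W,Y)$ has a density at most $B$ on $\{W<Y<\tau\}$. Then (A3) holds with $\omega(u)=Bu$. The laws used to prove Theorem 2 for this $\omega$ obey the same density bound (Lemma 4). Corollary 1 with $\gamma=1$ therefore also describes this smaller class. Table 1 gives the exponents for $s=2$.

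Table 1: Exponent of $\log n/n$ for $s=2$ and $\gamma=1$

| | $d=1$ | $d=2$ | $d=4$ | $d=6$ |
|---|---|---|---|---|
| Complete data | 2/5 | 1/3 | 1/4 | 1/5 |
| Informative censoring, $\beta=\infty$ | 1/3 | 1/3 | 1/4 | 1/5 |
| Informative censoring, $\beta=4$ | 4/13 | 2/7 | 1/4 | 1/5 |
| Informative censoring, $\beta\le2$ | 2/7 | 1/4 | 1/5 | 1/6 |

### 5.2. A guaranteed minimum follow-up

Suppose that the design ensures $W\ge T+u_n$, and that censoring is arbitrary afterwards. Then (A3) holds with $\omega=0$ on $(0,u_n]$ and $\omega=\infty$ beyond. Theorem 1 gives the rate $\rho_n(0)+V_n(u_n)$, with no unverifiable assumption on censoring. For $\beta=\infty$, a follow-up as short as $u_n=(\log n/n)^{d/(2s+d)}$ yields the complete-data rate.

### 5.3. Dropout of healthy subjects

Let $T$ be uniform on $[0,\tau]$ and $Y-a$ exponential. Let $W-T$ be an independent exponential variable if $Y>\tau$, and let $W=\infty$ otherwise. Then (A3) holds with $\omega=0$, so $r_n$ attains the complete-data rate.

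The usual risk sets, however, lose only subjects who will not fail before $\tau$. The product-limit estimator of Tsai, Jewell, and Wang (1987) then targets a hazard strictly larger than the true one on $(a,\tau)$.

## 6. Auxiliary results and proofs

By (A1), $\mu\ge a/M$, and $f$, $\pi_*$ and $\pi_j/\varepsilon$ lie in $[c,C]$.

Let $H=\{\delta=0,\ Y\le T+2\varepsilon,\ Y<\tau\}$ be the event that an early failure is hidden. By (A3), every cube $Q$ of volume $|Q|$ satisfies

$$\mathbf P(H,\ X\in Q)\le C|Q|\,\varepsilon\,\omega(2\varepsilon). \tag{12}$$

Outside $H$, replacing $\tilde Y$ by $Y$ does not change a subject's contribution to (2) or (5).

We use Bernstein's inequality in the following form.

**(B)** If i.i.d. real variables have absolute value and second moment at most $CK$, with $K\le n/\log n$, then their average is within $C'\sqrt{K\log n/n}$ of its mean with probability at least $1-n^{-6}$.

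For given $(\varepsilon,g,h)$, we apply (B) entrywise, and at most $Cn$ times over all cubes and indices $j$.

### 6.1. Proofs for the upper bounds

**Lemma 1.** *Suppose that $\|A_j^{-1}\|\le K$ for all $j$, that $\sum_j\|D_j\|\le K$, and that $A_j\theta_j+\sum_{j'<j}D_{j'}\theta_{j'}=b_0$ for all $j$. If vectors $\theta_j'$ satisfy*

$$\Big|A_j\theta_j'+\sum_{j'<j}D_{j'}\theta'_{j'}-b_0\Big|\le\xi\quad\text{for all }j,$$

*then $\max_j|\theta_j-\theta_j'|\le Ke^{K^2}\xi$.*

*Proof.* The numbers $e_j=|\theta_j-\theta'_j|$ satisfy $e_j\le K\xi+K\sum_{j'<j}\|D_{j'}\|e_{j'}$. By induction, $e_j\le K\xi\prod_{j'<j}(1+K\|D_{j'}\|)$. □

From now on, $A_j$, $D_j$ and $b_0$ denote the expectations of $\hat A_j$, $\hat D_j$ and $\hat b_0$ with $\tilde Y$ replaced by $Y$. By (1),

$$A_j=\frac1{\mu g^d}\int pp^\top S(t_j|\cdot)\frac{\pi_j}{\varepsilon}v,\qquad
D_j=\frac1{\mu g^d}\int pp^\top\{S(t_j|\cdot)-S(t_{j+1}|\cdot)\}\frac{\pi_j}{\varepsilon}v,$$

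and $b_0=g^{-d}\int pf$. Monomials are linearly independent on the unit cube, so $A_j\ge c\,\mathrm{Id}$. Since $\pi_j/\varepsilon\le M$ and the differences of $S$ telescope, $\sum_j\|D_j\|\le\sum_j\operatorname{tr}D_j\le C$.

Let $\theta_j$ solve the system of Lemma 1 for these matrices, and put $\bar w_j=\varepsilon^{-1}p^\top\theta_j$ on each cube. Lemma 1 with $\theta'=0$ gives $|\theta_j|\le C$. In particular, $U_k(\bar w,\cdot)$ is bounded.

**Lemma 2.** *Assume (A1), (A3) and $n\varepsilon g^d\ge C\log n$. With probability at least $1-n^{-4}$,*

$$\max_j\ \varepsilon\|\hat w_j-\bar w_j\|_\infty\le C\left\{\omega(2\varepsilon)+\sqrt{\frac{\log n}{n\varepsilon g^d}}\right\}.$$

*Proof.* Fix a cube $Q$ of side $g$, and put $K=1/(\varepsilon g^d)$. By (A1) and (1), each of the events

$$\{X\in Q,\ T\in I_j\},\qquad \{X\in Q\}\cap\bigcup_{j'}\{T\in I_{j'},\ t_{j'}<Y\le t_{j'+1}\}$$

has probability at most $C/K$.

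Replacing $\tilde Y$ by $Y$ can only decrease $\hat A_j$ and increase $\hat D_j$ in the semidefinite order. Apply (B) to these modified versions of $\hat A_j$ and $\sum_j\operatorname{tr}\hat D_j$. This gives $\|\hat A_j^{-1}\|\le C$ and $\sum_j\|\hat D_j\|\le C$.

Next consider the residual

$$\hat A_j\theta_j+\sum_{j'<j}\hat D_{j'}\theta_{j'}-\hat b_0.$$

It is an average of i.i.d. vectors, and each subject contributes to at most one term. The summands are therefore bounded by $CK$. Their second moment is at most $CK^2\cdot K^{-1}+Cg^{-d}\le CK$.

With $Y$ in place of $\tilde Y$, the residual has mean zero by the definition of $\theta_j$. By (12), its actual mean has norm at most $C\omega(2\varepsilon)$. Thus (B) bounds the residual by $C\{\omega(2\varepsilon)+\sqrt{K\log n/n}\}$, simultaneously over $j$ and $Q$. Lemma 1, applied to (5) with $\theta'=\theta$, completes the proof. □

**Lemma 3.** *Assume (A1) and (A2). If $\varphi$ is a monomial of degree at most $2m$ of a cube of side $h$, then*

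$$h^{-d}\Big|\mathbf E[\varphi(X)U_k(\bar w,Y)]-\int\varphi\,\bar r_kf\Big|\le Cg^{\bar\beta},\qquad k=1,2.$$

*If $\beta\ge s$, then moreover $\max_j\varepsilon\|\bar w_j-w_j\|_\infty\le Cg^\beta$.*

*Proof.* **Case $\beta\ge s$.** The functions $\pi_*$ and $\pi_j/\varepsilon$ belong to $\mathcal H(\beta,C)$ and are bounded below. Hence $\varepsilon w_j\in\mathcal H(\beta,C)$. On a cube of side $g$, Taylor's theorem gives vectors $\theta_j'$ with $|p^\top\theta'_j-\varepsilon w_j|\le Cg^\beta$. For $\beta=\infty$ the approximation is exact.

In the integrals defining $A_j\theta'_j+\sum_{j'<j}D_{j'}\theta'_{j'}$, replace each polynomial $p^\top\theta'_{j'}$ by $\varepsilon w_{j'}$, for $j'\le j$. The total error is at most $Cg^\beta$, and the result is

$$g^{-d}\int p\,\Big[S(t_j|\cdot)+\sum_{j'<j}\{S(t_{j'}|\cdot)-S(t_{j'+1}|\cdot)\}\Big]f=b_0.$$

Lemma 1 gives the second assertion. The first follows from (3), since $|\Delta_{jk}|\le C\varepsilon$.

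**Case $\beta<s$.** Here $h=g$ and $m'=3m$. On the cube, put

$$f_j=\bar w_j\,\pi_j\,S(t_j|\cdot)\,v/\mu,\qquad \zeta_j=S(t_{j+1}|\cdot)/S(t_j|\cdot).$$

Then $|f_j|\le C$ and $0\le1-\zeta_j\le M\varepsilon$. The equations defining $\theta_j$ say that, for every polynomial $P$ of degree at most $3m$,

$$\int Pf_0=\int Pf,\qquad \int Pf_{j+1}=\int P\zeta_jf_j\quad(j\le J-2), \tag{13}$$

where the integrals are over the cube.

Define

$$G(t,x)=\mathbb E[(Y\wedge\tau)^{-k}-t^{-k}\mid Y>t,X=x]=-k\int_t^\tau y^{-k-1}e^{-\int_t^y\lambda(z|x)dz}\,dy,$$

and $G_j=G(t_j,\cdot)$. We have $G_J=0$, $G_0=\bar r_k-a^{-k}$, and

$$\mathbb E[\Delta_{jk}(Y)\mid Y>t_j,X=\cdot\,]=G_j-\zeta_jG_{j+1}.$$

Consequently, by (1),

$$\mathbf E[\varphi(X)U_k(\bar w,Y)]=a^{-k}\int\varphi f+\sum_{j<J}\int\varphi\,(G_j-\zeta_jG_{j+1})f_j.$$

By (A2)(iii), both $G(t,\cdot)$ and $\partial_tG=kt^{-k-1}+\lambda G$ lie in $\mathcal H(s,C)$. Therefore $G_j-G_{j+1}\in\mathcal H(s,C\varepsilon)$.

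Write $G_j=P_j+R_j$, where $P_j$ is the Taylor polynomial of degree $m$ at the corner of the cube. Then $|R_j|\le Ch^s$ and $|R_j-R_{j+1}|\le C\varepsilon h^s$, so that

$$|R_j-\zeta_jR_{j+1}|\le C\varepsilon h^s.$$

The remainders thus contribute at most $Ch^{s+d}$ to the sum. By (13), the polynomial parts telescope to

$$\int\varphi P_0f=\int\varphi G_0f+O(h^{s+d}).$$

This proves the claim. □

*Proof of Proposition 1.* Let $\xi$ be the expression in braces in (7). Since $\hat r$ and $r$ are bounded, we may assume that $\xi$ is smaller than a suitable constant. Then $n\varepsilon g^d$ and $nh^d$ both exceed $C\log n$.

We claim that, with probability at least $1-n^{-3}$,

$$\Big|\frac1{nh^d}\sum_i\varphi(X_i)\hat U_{ik}-h^{-d}\int\varphi\,\bar r_kf\Big|\le C\xi$$

for $k=1,2$, all cubes of side $h$, and all their monomials $\varphi$ of degree at most $2m$. The claim follows in four steps.

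1. By (B), each cube contains at most $Cnh^d$ observations. By Lemma 2 and $|\Delta_{jk}|\le C\varepsilon$, replacing $\hat w$ by $\bar w$ costs at most $C\xi$.
2. The variables $U_k(\bar w,\tilde Y)$ are bounded. By (B) with $K=h^{-d}$, replacing the average by its mean costs at most $C\sqrt{\log n/(nh^d)}$.
3. By (12), replacing $\tilde Y$ by $Y$ in that mean costs at most $C\varepsilon\omega(2\varepsilon)$.
4. Lemma 3 bounds the remaining difference.

In particular, $\|\hat\Gamma-\Gamma\|\le C\xi$. Since $\Gamma\ge c\,\mathrm{Id}$, we get $\|\hat\Gamma^{-1}\|\le C$.

Let $q^\top\vartheta$ be the Taylor polynomial of $r$ on the cube, so that $|\vartheta|\le C$ and $|q^\top\vartheta-r|\le Ch^s$ there. Because $\bar r_1=r\bar r_2$,

$$\frac1{nh^d}\sum_i\hat U_{i1}q(X_i)=\Gamma\vartheta+O(\xi)=\hat\Gamma\vartheta+O(\xi).$$

Substitution in (6) gives (7), as clipping cannot increase the error. □

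*Proof of Theorem 1.* Insert the chosen bandwidths in Proposition 1 and take a union bound over $\mathcal G$. With probability at least $1-n^{-2}$,

$$\|\hat r_\varepsilon-r\|_\infty\le C_1\{\omega(2\varepsilon)+V_n(\varepsilon)+\rho_n(0)\}\quad\text{for all }\varepsilon\in\mathcal G. \tag{14}$$

When $V_n(\varepsilon)>1$, this holds simply by boundedness. We work on this event, and we may assume $\rho_n(\omega)<1$.

By monotonicity of $\omega$ and $V_n$,

$$\omega(2\varepsilon)>V_n(\varepsilon)\quad\Longrightarrow\quad\inf_{u>0}\{\omega(u)+V_n(u)\}\ge V_n(2\varepsilon). \tag{15}$$

The smallest element of $\mathcal G$ is at most $2/n$. If it satisfies the premise of (15), then $\rho_n(\omega)\ge c$ and there is nothing to prove.

Otherwise, let $\varepsilon_0$ be the largest $\varepsilon\in\mathcal G$ with $\omega(2\varepsilon)\le V_n(\varepsilon)$. For $\varepsilon'\le\varepsilon_0$, (14) gives

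$$\|\hat r_{\varepsilon'}-r\|_\infty\le2C_1\{V_n(\varepsilon')+\rho_n(0)\}.$$

Hence $\varepsilon_0$ satisfies (8), so $\hat\varepsilon\ge\varepsilon_0$ and

$$\|r_n-r\|_\infty\le6C_1\{V_n(\varepsilon_0)+\rho_n(0)\}.$$

If $\varepsilon_0=\max\mathcal G$, then $V_n(\varepsilon_0)\le C\rho_n(0)$ because $\bar\beta\ge s$. If not, apply (15) to $2\varepsilon_0$. Since $\alpha\le1/2$, this gives

$$V_n(\varepsilon_0)\le2V_n(4\varepsilon_0)\le2\rho_n(\omega).$$

The probability bound follows. The other statements follow from boundedness and the Borel–Cantelli lemma. □

### 6.2. Proofs for the lower bounds

Put $\lambda_0=1/(2\tau)$ and $e_\lambda(u)=\lambda e^{-\lambda u}$. Let $\Psi(\lambda)$ be the value of $r$ when $Y-a$ has density $e_\lambda$. It is a smooth function of $\lambda$, equal to the mean of $Y\wedge\tau$ under its law tilted by $y^{-2}$.

The derivative $\Psi'(\lambda)$ is the covariance, under the tilted law, between $y$ and the score $\lambda^{-1}\mathbb 1\{y<\tau\}-(y-a)$. This score is strictly decreasing in $y$. Hence $\Psi'\le-c$ on $[\lambda_0,2\lambda_0]$.

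Fix a smooth function $K_0\ge0$ with compact support in $(0,1)^d$ and maximum $1$. Given $0<\eta\le\lambda_0$ and a dyadic $g$, let $z_1,\dots,z_L$ be the lower corners of the $L=g^{-d}$ cubes of side $g$, and set

$$\lambda_i(x)=\lambda_0+\eta K_0\big((x-z_i)/g\big),\qquad1\le i\le L. \tag{16}$$

Under law number $i\in\{0,\dots,L\}$, $X$ will be uniform and $Y-a$ will be exponential with rate $\lambda_i(X)$. The regression functions $r^{(i)}=\Psi(\lambda_i)$ are pairwise at least $2c_2\eta$ apart in the uniform norm, for a constant $c_2>0$. The events

$$E_i=\{\|\tilde r-r^{(i)}\|_\infty<c_2\eta\}$$

are therefore disjoint, and the risk under law $i$ is at least $c_2\eta\,\mathbf P_i^n(E_i^c)$.

Let $\chi_i^2$ be the chi-square divergence of the law of one observation under $\mathbf P_i$ from that under $\mathbf P_0$. By the Cauchy–Schwarz inequality,

$$\mathbf P_i^n(E_i)\le e^{n\chi_i^2/2}\;\mathbf P_0^n(E_i)^{1/2}. \tag{17}$$

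We shall also use the following identity, valid for $\lambda\ge\lambda_0$ and $0<\varepsilon\le\infty$:

$$\int_0^\varepsilon\frac{e_\lambda^2}{e_{\lambda_0}}+e^{-(2\lambda-\lambda_0)\varepsilon}-1
=\frac{(\lambda-\lambda_0)^2}{\lambda_0(2\lambda-\lambda_0)}\big(1-e^{-(2\lambda-\lambda_0)\varepsilon}\big). \tag{18}$$

It gives the chi-square divergence between two exponential laws censored at $\varepsilon$.

The next lemma chooses entry and dropout so that a change of hazard is visible only during a time $\varepsilon$ for each subject.

**Lemma 4.** *Let $\varepsilon>0$, $M\ge M_0$ and $0<\eta\le\lambda_0\wedge\omega(\varepsilon)$. If $\beta<\infty$, assume $\eta\le g^{\bar\beta}$ and use the rates (16). If $\beta=\infty$, take $g=L=1$ and $\lambda_1\equiv\lambda_0+\eta$.*

*There are laws with these lifetime distributions such that law $0$ belongs to $\mathcal P(0)$, all the laws belong to $\mathcal P(\omega)$, and*

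$$\chi_i^2\le\varepsilon g^d\eta^2/\lambda_0.$$

*Under each law, the conditional density of $(W,Y)$ on $\{W<Y\}$, given $(X,T)$ and selection, is at most $\eta/\varepsilon$.*

*Proof.* **Entry.** Take $T$ independent of $Y$ given $X$, with

$$\ell_i(t|x)=\frac1{3\tau}\exp\{\lambda_i(x)(t-a)_+\},\qquad0\le t\le\tau.$$

The total mass is at most $e/3$, and the remainder is placed at $T=\infty$.

The functions $\lambda_i$ lie in $\mathcal H(\bar\beta,C)$, or are constant if $\beta=\infty$. Both $\ell_i(t|\cdot)$ and $r^{(i)}$ are smooth functions of $\lambda_i$. Hence (A1) and (A2) hold for $M\ge M_0$.

Under every $\mathbf P_i$, the pair $(X,T)$ is uniform on $[0,1]^d\times[0,\tau]$. Given $(X,T)$, the residual life $R=Y-\max(a,T)$ is exponential with rate $\lambda=\lambda_i(X)$.

**Dropout.** Put $e_*=\min(e_{\lambda_0},e_{\lambda_0+\eta})$. The map $\lambda\mapsto e_\lambda(u)$ is log-concave and 1-Lipschitz. Therefore

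$$0\le e_\lambda-e_*\le\eta\qquad\text{for }\lambda\in[\lambda_0,\lambda_0+\eta].$$

If $R\le\varepsilon$, set $W=\infty$. If $R>\varepsilon$, set $W=\infty$ with probability $e_*(R-\varepsilon)/e_\lambda(R-\varepsilon)$. Otherwise let $W-\max(a,T)$ be an independent uniform variable on $(0,\varepsilon)$, so that $T<W<Y$.

On $\{W<Y\}$, the sub-density of $R$ vanishes below $\varepsilon$ and is at most $\eta$ above it. This gives the density bound. Since $Y\le T+u$ implies $R\le u$, the probability in (A3) is at most

$$\eta(u-\varepsilon)_+\le u\,\omega(u).$$

For $u\le\tau$, the value $e_\lambda(u)$ increases with $\lambda$ on $(0,1/\tau]$. Thus $e_*=e_{\lambda_0}$ on $[0,\tau]$. Under law $0$, no failure before $\tau$ is hidden, so this law belongs to $\mathcal P(0)$.

**Divergence.** Given $(X,T)$ and $R>\varepsilon$, the excess $R-\varepsilon$ has density $e_\lambda$. A failure is then recorded with sub-density $e_*$. Otherwise a uniformly distributed dropout time is recorded. This conditional law does not depend on $i$.

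The likelihood ratio of an observation therefore equals that of $(X,R\wedge\varepsilon)$. The bound on $\chi_i^2$ follows from (18), since $\lambda_i=\lambda_0$ outside a set of volume $g^d$. □

*Proof of Theorem 2.* Below, $\kappa>0$ is a sufficiently small constant.

**The complete-data term.** Take $W=\infty$ and $\ell\equiv1/(3\tau)$, with the remaining mass at $T=\infty$. Use (16) with $g\asymp(\log n/n)^{1/(2s+d)}$ and $\eta=\kappa g^s$. These laws belong to $\mathcal P(0)$.

Let $\Lambda_i$ be the population likelihood ratio of law $i$ to law $0$, and let $\mu_i\ge c$ be the selection probability. By (18) with $\varepsilon=\infty$,

$$\chi_i^2=(\mu_0/\mu_i)^2\operatorname{Var}_{\mathbf P_0}(\Lambda_i)\le C\,\mathbb E_0(\Lambda_i-1)^2\le C\eta^2g^d.$$

Hence $n\chi_i^2\le C\kappa^2\log n$. Some $i\ge1$ has $\mathbf P_0^n(E_i)\le1/L\le n^{-c}$. For small $\kappa$, (17) gives $\mathbf P_i^n(E_i)\le1/2$. Thus

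$$\mathcal R_n(\tilde r,\omega)\ge\mathcal R_n(\tilde r,0)\ge c\rho_n(0). \tag{19}$$

**The censoring term.** For $z\in\{1,\log n\}$, define

$$\iota_z=1\wedge\inf_{u>0}\{\omega(u)+(z/(nu))^\alpha\}.$$

We may assume $\iota_z>0$. Choose $\varepsilon$ with $(z/(n\varepsilon))^\alpha=\iota_z/2$. The definition of $\iota_z$ then forces $\omega(\varepsilon)\ge\iota_z/2$.

Let $g$ be the largest dyadic number not exceeding $\iota_z^{1/\bar\beta}$, and put $\eta=\kappa\iota_z$. For small $\kappa$, Lemma 4 applies. Since $1/\alpha=2+d/\bar\beta$,

$$n\chi_i^2\le\lambda_0^{-1}\,z\,(2/\iota_z)^{2+d/\bar\beta}\,\iota_z^{d/\bar\beta}\,\kappa^2\iota_z^2\le C\kappa^2z. \tag{20}$$

*Part (i).* Take $z=1$. Either $\mathbf P_0^n(E_0^c)\ge1/4$ or $\mathbf P_0^n(E_1)\le1/4$. In the second case, (17) and (20) give $\mathbf P_1^n(E_1)\le3/4$. In both cases $\mathcal R_n(\tilde r,\omega)\ge c\iota_1$. Now combine this with (19) and the inequalities

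$$\iota_1\ge1\wedge\omega(0+),\qquad \rho_n(\omega)\le\rho_n(0)+\iota_{\log n}\le\rho_n(0)+\sqrt{\log n}\,\iota_1.$$

*Part (ii).* Take $z=\log n$. If $\iota_z\le\rho_n(0)$, then (19) suffices. Otherwise $\rho_n(\omega)/2\le\iota_z\le\rho_n(\omega)$.

In case (a), $L\ge n^{c_0d/\bar\beta}$, so some $i\ge1$ has $\mathbf P_0^n(E_i)\le n^{-c_0d/\bar\beta}$.

In case (b), law $0$ belongs to $\mathcal P(0)$, and Markov's inequality gives

$$\mathbf P_0^n(E_1)\le\mathbf P_0^n(E_0^c)\le C\kappa^{-1}n^{-c_0}.$$

In either case, for small $\kappa$ and large $n$, (17) and (20) give $\mathbf P_i^n(E_i)\le1/2$ for some $i\ge1$. The risk is then at least $c_2\eta/2\ge c\rho_n(\omega)$. □

*Proof of Corollary 1.* Balancing $u^\gamma$ with $V_n(u)$ gives the exponent

$$\frac{\gamma\alpha}{\gamma+\alpha}=\frac1{2+1/\gamma+d/\bar\beta},$$

which proves (9). Theorem 1 gives the upper bound.

If (10) holds, the matching lower bound is (19). If (10) fails, $\rho_n(\omega)/\rho_n(0)$ is bounded below by a positive power of $n$. Theorem 2(i) then excludes the complete-data rate, and Theorem 2(ii) gives the two exact lower bounds. □

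### 6.3. Proofs for asymptotic normality

*Proof of Theorem 3.* The variable $\Xi$ is bounded, so $\sigma_n\le C$. By (3), $\mathbf E[q(X)\Xi]=0$.

On $\{T\in I_*\}$ we have $\Xi=(a-r(X))/a^2$. Moreover, for every $x'$,

$$r(x')-a=\frac{\mathbb E[(Y\wedge\tau-a)(Y\wedge\tau)^{-2}\mid X=x']}{\bar r_2(x')}\ge\frac{a^2(\tau-a)}{M\tau^2}.$$

Since $q(x)$ has a coordinate equal to $1$, it follows that

$$\sigma_n^2\ge c\,h^{-d}\int\{q(x)^\top\Gamma^{-1}q\}^2f\ge c\,|\Gamma^{-1}q(x)|^2\ge c.$$

Let $\xi_n$ be the expression in braces in (11), and let $\vartheta$ be as in the proof of Proposition 1. By Lemmas 2 and 3, with probability tending to one, every subject in the cube of $x$ satisfies

$$|\hat U_{i1}-q(X_i)^\top\vartheta\,\hat U_{i2}-\Xi_i|\le C\xi_n+C\mathbb 1_{H_i}, \tag{21}$$

where $H_i$ is the event $H$ for subject $i$. By (12), the sum of $\mathbb 1_{H_i}$ over this cube, divided by $nh^d$, is $O_{\mathbf P}(\xi_n)$.

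Proposition 1 and its proof give $\hat\Gamma^{-1}=\Gamma^{-1}+o_{\mathbf P}(1)$ and $\|\hat r-r\|_\infty=o_{\mathbf P}(1)$. As $r(x)\in[a,\tau]$, clipping is inactive with probability tending to one. Also $(nh^d)^{-1/2}\sum_iq(X_i)\Xi_i=O_{\mathbf P}(1)$, since it is centred with bounded variance. Therefore (6), (11) and (21) yield

$$\sqrt{nh^d}\,\{\hat r(x)-r(x)\}=\frac1{\sqrt{nh^d}}\sum_{i=1}^nq(x)^\top\Gamma^{-1}q(X_i)\,\Xi_i+o_{\mathbf P}(1).$$

The normalized summands are independent, centred and bounded by $C(nh^d)^{-1/2}\to0$. Their total variance is $\sigma_n^2$. Lindeberg's theorem gives the normal limit.

Finally, (21) remains valid with $\hat r(X_i)$ in place of $q(X_i)^\top\vartheta$, up to an additional uniform $o_{\mathbf P}(1)$ term. Hence

$$\hat\sigma_n^2=\frac1{nh^d}\sum_i\{q(x)^\top\Gamma^{-1}q(X_i)\}^2\,\Xi_i^2+o_{\mathbf P}(1).$$

The leading term has mean $\sigma_n^2$ and variance $O(1/(nh^d))$. Thus $\hat\sigma_n/\sigma_n\to1$ in probability. □

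*Proof of Corollary 2.* Apply Slutsky's lemma to Theorem 3. □

## 7. Conclusion

When entry is conditionally independent of the lifetime and covers the ages of interest, relative error regression of a restricted lifetime does not require independent censoring. Under (A1)–(A3), the attainable accuracy is governed by the smoothness of the regression function, the smoothness of the entry law in the covariates, and the frequency of failures hidden shortly after entry. For polynomial bounds on this frequency, condition (10) says exactly when the complete-data rate is preserved.

Three questions are not settled here: the rate when both the entry density and the hazard are rougher than $r$, the logarithmic factor for known $\omega$ when $\beta=\infty$ and (10) fails, and adaptation to $s$ and $\beta$. We have not studied finite-sample performance.
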